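# Sampling the Non-Saturated Ising Model: Rapid Mixing at All Temperatures on the Square Lattice, and a Hard Region on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-saturated Ising model of Greenberg and Randall describes self-assembly with two types of tiles and empty sites. Adjacent tiles contribute a weight $\lambda$ if they match and $\mu$ if they differ, where $\lambda>\mu>1$. Greenberg and Randall proved that the local dynamics is slow at low temperature, and left open whether the all-temperature algorithms for the Ising model extend to this model. We show that they do on the square lattice, and that they do not on general graphs unless #BIS has an FPRAS. For all fixed $\lambda>\mu>1$, a cluster chain mixes in polynomial time on every subgraph of the two-dimensional torus. It mixes in polynomial time on every graph when $(\lambda-\mu)^2\ge\lambda+\mu-2$. However, when the two bond energies are nearly equal and the temperature is high, approximating the partition function on graphs of unbounded degree is #BIS-hard.

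## 1 Introduction

A phase transition can make a local Markov chain exponentially slow without making the sampling problem hard. The standard example is the ferromagnetic Ising model. Jerrum and Sinclair [14] approximate its partition function on every graph at every temperature, and Randall and Wilson [20] turn their algorithm into a sampler. Guo and Jerrum [11] later proved that the Swendsen–Wang cluster chain [23] also mixes in polynomial time.

Greenberg and Randall [9] introduced the *non-saturated* Ising model as an abstraction of DNA tile assembly. Each site holds an **A** tile, a **B** tile, or nothing. Two adjacent tiles have weight $\lambda$ if they match and $\mu$ if they differ, and a pair containing an empty site has weight $1$. They proved that the local chain on the torus is fast for $\lambda<8/7$ and exponentially slow for $\lambda>28\mu$. They closed by raising two questions: whether the results of [14, 20] extend to this model, and whether there is a more direct sampler than that of [20].

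The difficulty is that tiles attract each other regardless of type, so the model has a density interaction as well as an Ising interaction. It is a case of the Blume–Emery–Griffiths model [2]. Contour algorithms for lattice models [12] require sufficiently low temperature. Kozitsky [16] recently proved a Lee–Yang theorem that applies when $\sqrt\lambda-\sqrt\mu\ge2$. We know of no earlier algorithm covering the intermediate temperatures on the lattice, and of no earlier hardness result for this model.

We answer the first question both on the lattice and on general graphs. Our sampler is a *cluster chain* of Swendsen–Wang type. It forms random bonds between adjacent tiles, refreshes every unbonded site, and gives each strongly bonded aggregate a random type. We prove the following three theorems.

**Theorem 1.** *For every fixed $\lambda>\mu>1$, the mixing time of the cluster chain on any subgraph of the $n\times n$ torus is polynomial in $n$ and $\log(1/\epsilon)$. The partition function has an FPRAS on these graphs.*

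**Theorem 2.** *Fix $\lambda>\mu>1$ with $(\lambda-\mu)^2\ge\lambda+\mu-2$, which holds whenever $\lambda\ge2.1\mu$. Then the cluster chain mixes in polynomial time on every graph, and the partition function has an FPRAS on all graphs.*

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that, for fixed $1<\mu\le2$ and $\mu<\lambda\le\mu^{1+\delta_0}$, approximating the partition function on graphs of unbounded degree is #BIS-hard.*

So for tiles whose two bond energies are nearly equal, the problem on general graphs is hard at high temperature and easy at low temperature. This is the reverse of the behavior of the local chain on the lattice.

The proof of Theorem 2 uses an expansion in Chebyshev polynomials. We show that this expansion satisfies a three-valued version of McQuillan's windability condition [18] (see also [13]), and we lift the resulting paths to the cluster chain by the method of [11]. Theorem 1 follows because disagreement percolation [1] covers all the remaining parameters.

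The proof of Theorem 3 turns a first-order transition into a hyperedge gadget, as Goldberg and Jerrum did for the Potts model [7]. The main work is to produce that transition. Physicists predict that critical fluctuations can amplify a weak coupling between the energies of two Ising systems until the transition becomes first order [21]. We make this mechanism rigorous on a family of graphs built from nested Curie–Weiss blocks.

Section 2 defines the model and its bonds, and Section 3 defines the chain and collects our tools. Sections 4 and 5 prove rapid mixing at high and low temperature. Section 6 proves the hardness theorem.

## 2 Tiles and bonds

### 2.1 The non-saturated Ising model

We write $+1,-1,0$ for **A**, **B** and an empty site. Let $W(s,s')$ equal $\lambda$, $\mu$ or $1$ according as $ss'$ equals $1$, $-1$ or $0$. On a simple graph $G=(V,E)$ with $m$ edges, the Gibbs distribution is

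$$\pi(\sigma)=\frac1Z\prod_{uv\in E}W(\sigma_u,\sigma_v),\qquad \sigma\in\{0,\pm1\}^V,$$

where $Z=Z(G)$ is the partition function. In terms of bond energies and inverse temperature, $\lambda=e^{\beta J_{\mathbf{AA}}}$ and $\mu=e^{\beta J_{\mathbf{AB}}}$.

Throughout, $\lambda>\mu>1$ are fixed. In statements about algorithms we assume that their digits can be computed in polynomial time. The letters $c$ and $C$ denote positive constants that may depend on $\lambda$ and $\mu$ and may change from line to line.

### 2.2 The bond representation

Split the edge weight as $W=W_0+W_1+W_2$, where

$$W_0=1,\qquad W_1=(\mu-1)s^2s'^2,\qquad W_2=(\lambda-\mu)\mathbf 1[ss'=1].$$

A *bond configuration* $b\in\{0,1,2\}^E$ places no bond, a *weak* bond or a *strong* bond on each edge. Define

$$\nu(\sigma,b)=\frac1Z\prod_{e=uv}W_{b_e}(\sigma_u,\sigma_v).$$

Its first marginal is $\pi$, and we write $\nu(b)$ for its second. This is a coupling of Edwards–Sokal type [5]; see [8] for a related representation of the Blume–Capel model.

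Given $b$, each vertex that meets no bond is uniform on $\{0,\pm1\}$. The other vertices split into components connected by strong bonds, and each component has a uniform sign. All these choices are independent.

In particular, if $e=uv$ and $b_e=0$, then $\nu(\sigma_u\sigma_v=1\mid b)\ge2/9$. Write $b_{-e}$ for the bonds on the other edges. Since $W$ is largest when $\sigma_u\sigma_v=1$, we get

$$\nu(\sigma_u\sigma_v=1\mid b_{-e})\ge\tfrac29,\qquad\text{and}\qquad \nu(b')\le C\nu(b)\ \text{ if $b,b'$ differ on one edge.}\tag{1}$$

## 3 The basics of sampling

### 3.1 The cluster chain

From a configuration $\sigma$, one step of the cluster chain does the following.

1. Independently for each edge $e=uv$, set $b_e=i$ with probability $W_i(\sigma_u,\sigma_v)/W(\sigma_u,\sigma_v)$.
2. Draw a new configuration from $\nu(\cdot\mid b)$, as described above.

A step takes linear time, and the chain is ergodic and reversible with respect to $\pi$.

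### 3.2 Mixing times and approximate counting

The mixing time $\tau(\epsilon)$ is the number of steps needed to come within total variation distance $\epsilon$ of $\pi$ from every start. The cluster chain alternates two conditional resamplings, so its eigenvalues are nonnegative, and its spectral gap is

$$\gamma=\inf_f\frac{\mathbb E\operatorname{Var}(f(\sigma)\mid b)}{\operatorname{Var}f(\sigma)}=\inf_F\frac{\mathbb E\operatorname{Var}(F(b)\mid\sigma)}{\operatorname{Var}F(b)}.\tag{2}$$

Indeed, both infima equal one minus the squared maximal correlation of $\sigma$ and $b$. The usual spectral bound [17] gives $\tau(\epsilon)=O\big(\gamma^{-1}(|V|+m+\log(1/\epsilon))\big)$.

An FPRAS approximates $Z$ within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. We have

$$Z(G-uv)/Z(G)=\mathbb E_\pi[1/W(\sigma_u,\sigma_v)],$$

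and $1/W$ lies in $[1/\lambda,1]$. Deleting edges one at a time, a polynomial-time sampler therefore gives an FPRAS on any class of graphs closed under edge deletion.

The problem #BIS is to count the independent sets of a bipartite graph. A problem is *#BIS-hard* if there is an approximation-preserving reduction from #BIS to it [4]. An FPRAS for such a problem would give one for #BIS.

### 3.3 Tools

We use path coupling [3] in the following form; see [17, Chapters 13 and 14].

**Theorem 4.** *Suppose a reversible chain on $\{0,\pm1\}^V$ has, for each pair of states at Hamming distance one, a one-step coupling with expected distance at most $1-\alpha$. Then its spectral gap is at least $\alpha$.*

We also use three classical correlation inequalities.

**Theorem 5.**

(a) *[10] In a zero-field ferromagnetic Ising model, $\mathbb E\prod_{v\in Q}\sigma_v$ is nonnegative and nondecreasing in every coupling.*

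(b) *[19] In the same model, if $X=\sum_vc_v\sigma_v$ with all $c_v\ge0$, then $\mathbb Ee^{uX}\le e^{u^2\mathbb EX^2/2}$ for every real $u$.*

(c) *[6] Suppose that, under a positive measure on $\{0,1\}^V$, the conditional odds of each coordinate are nondecreasing in the other coordinates. Then any two increasing functions have nonnegative covariance.*

## 4 Rapid mixing at high temperature

In this section we prove the half of Theorem 1 that uses the lattice.

**Theorem 6.** *If $\lambda\le2.1\mu$, then on any subgraph of the $n\times n$ torus the cluster chain has $\gamma\ge c/n^2$.*

We first show that a disagreement spreads no further than subcritical bond percolation. Put $q=0.993/1.993<1/2$.

**Lemma 1.** *Let $\lambda\le2.1\mu$, and let $G$ have maximum degree at most four. Take two assignments to a set $P\subseteq V$ that differ only at $u$. The two conditional Gibbs distributions can be coupled so that all disagreements lie in the cluster of $u$ in bond percolation with parameter $q$ on $G[(V\setminus P)\cup\{u\}]$.*

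*Proof.* Put $R=\lambda/\mu$, $h(\pm1)=1$ and $h(0)=1/\mu$. Then

$$W(s,s')=\mu\,h(s)h(s')\big(1+k(s,s')\big),\qquad k=(R-1)\mathbf 1[ss'=1]+(\mu-1)\mathbf 1[s=s'=0].$$

For $F\subseteq E$ let

$$\pi_F(\sigma)\propto\prod_vh(\sigma_v)^{\deg_Gv}\prod_{xy\in F}\big(1+k(\sigma_x,\sigma_y)\big),$$

so that $\pi_E=\pi$.

Condition on an assignment to $P$. Let $e=xy\in F$, where $x$ is pinned to $s$ and $y\notin P$. Then $\pi_F$ is a mixture of $\pi_{F-e}$ and $\pi_{F-e}(\cdot\mid\sigma_y=s)$, and the odds of the second component are $k(s,s)\,\pi_{F-e}(\sigma_y=s)$. We bound these odds by conditioning on the neighbors of $y$.

- If $s\ne0$, the weight of $s$ at $y$ is at most $R^3$ times that of $-s$. The odds are at most $(R-1)R^3/(1+R^3)\le0.993$.
- If $s=0$, the weight of $0$ at $y$ is at most $1/\mu$, and each tile has weight at least $1$. The odds are at most $(\mu-1)/(1+2\mu)<1/2$.

So the second component has probability at most $q$.

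Now maintain an active set $D\subseteq P$, initially $\{u\}$, and start with $F=E$. While some $e=xy\in F$ has $x\in D$ and $y\notin P$, toss a coin with heads probability $q$ and delete $e$ from $F$. On tails, both copies take the first component. On heads, each copy samples $\sigma_y$ from what remains of its mixture, and we add $y$ to $P$ and $D$.

After each step, each copy has law $\pi_F$ conditioned on its current assignment, and the two assignments agree outside $D$. When the process stops, the two laws on $V\setminus P$ coincide and we couple them identically. No edge is tossed twice, so $D$ lies in the percolation cluster. ∎

*Proof of Theorem 6.* Let $\chi$ be the expected cluster size of percolation on $\mathbb Z^2$ with parameter $q$. It is finite by Kesten's theorem [15]. Put $\ell=\lceil4\chi\rceil+1$. We may assume $n>\ell+2$, as only finitely many graphs remain.

Consider the chain that picks one of the $n^2$ translates $Q$ of an $\ell\times\ell$ square and resamples the spins in $Q$. Suppose two configurations differ only at $u$. There are $\ell^2$ squares that contain $u$, and these remove the disagreement. At most $4\ell$ other squares contain a neighbor of $u$, and by Lemma 1 each creates at most $\chi$ disagreements in expectation. Since $\ell^2-4\ell\chi\ge1$, Theorem 4 gives

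$$\operatorname{Var}f\le\sum_Q\mathbb E\operatorname{Var}(f\mid\sigma_{V\setminus Q}).$$

Given $\sigma$, with probability at least $\lambda^{-4\ell^2}$ no bond meets $Q$. For such $b$, the spins in $Q$ are uniform given $b$ and $\sigma_{V\setminus Q}$. Every distribution on these spins has density at most $3^{\ell^2}$ with respect to the uniform one. Hence

$$\mathbb E\operatorname{Var}(f\mid b)\ge\mathbb E\operatorname{Var}(f\mid b,\sigma_{V\setminus Q})\ge c\,\mathbb E\operatorname{Var}(f\mid\sigma_{V\setminus Q}).$$

Sum over $Q$ and apply (2). ∎

## 5 Rapid mixing at low temperature

We now let $G$ be arbitrary.

**Theorem 7.** *If $(\lambda-\mu)^2\ge\lambda+\mu-2$, then on any graph with $m\ge1$ edges the cluster chain has $\gamma\ge c/m^5$.*

We expand in the Chebyshev polynomials

$$\phi_0(s)=1,\qquad\phi_1(s)=s,\qquad\phi_2(s)=2s^2-1.$$

Since $s^2=(\phi_0+\phi_2)/2$ and $\mathbf 1[ss'=1]=(s^2s'^2+ss')/2$, we can write

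$$W_i(s,s')=\sum_{j,j'}T_i(j,j')\phi_j(s)\phi_{j'}(s')\qquad\text{with }T_i\ge0.$$

Put $d=(\lambda+\mu-2)/8$ and $a=(\lambda-\mu)/2$. Then

$$T:=T_0+T_1+T_2=\begin{pmatrix}1+d&0&d\\0&a&0\\d&0&d\end{pmatrix},$$

and the hypothesis of Theorem 7 says that $a^2\ge2d$.

Call the vertices and edges of $G$ *nodes*. Each half-edge lies at two nodes, its vertex and its edge. A *current* $I$ gives each half-edge a value in $\{0,1,2\}$, and $I_e$ denotes the pair of values on the edge $e$. Define node weights

$$f_e(I)=T(I_e),\qquad f_v(I)=\sum_s\prod_{h\text{ at }v}\phi_{I_h}(s)=1+(-1)^{\sum_hI_h}+\prod_h\phi_{I_h}(0).$$

The values $\phi_0(0),\phi_1(0),\phi_2(0)$ are $1,0,-1$. So all node weights are nonnegative and bounded, and they vanish unless the total current at the node is even. Expanding the edge weights gives

$$Z\nu(b)=\sum_I\prod_vf_v(I)\prod_eT_{b_e}(I_e),\qquad Z=\sum_I\prod_\alpha f_\alpha(I),\tag{3}$$

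where $\alpha$ ranges over the nodes.

To *lift* a current $I$, independently set $b_e=i$ with probability $T_i(I_e)/T(I_e)$, or set $b_e=0$ if $T(I_e)=0$. By (3), if $I$ has law $\prod_\alpha f_\alpha/Z$, then its lift has law $\nu$.

We describe a pair of currents $(I,I')$ by its sum $S=I+I'$ and a coloring. Place $2-|S_h-2|$ *strands* on each half-edge $h$. A coloring $x$ gives each strand a value in $\{0,1\}$ and determines the current

$$I^x_h=\max(S_h-2,0)+\sum_{\text{strands }i\text{ on }h}x_i.$$

The complementary coloring $\bar x$ determines $S-I^x$. Let $r_e$ be the number of half-edges of $e$ on which both currents equal $1$. Each pair $(I,I')$ comes from exactly $\prod_e2^{r_e}$ colorings. Accordingly, for fixed $S$ put

$$H_v(x)=f_v(I^x)f_v(I^{\bar x}),\qquad H_e(x)=2^{-r_e}f_e(I^x)f_e(I^{\bar x}).$$

The next lemma is our analogue of windability.

**Lemma 2.** *Suppose $a^2\ge2d$. For every $S$ and every node $\alpha$ we can write $H_\alpha=\sum_MH_{\alpha,M}$, where $M$ ranges over the perfect matchings of the strands at $\alpha$. Each $H_{\alpha,M}$ is a nonnegative function of the colors at $\alpha$, unchanged by flipping both strands of any pair in $M$.*

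*Proof.* If $\alpha$ has an odd number of strands, one of the two currents is odd at $\alpha$, so $H_\alpha=0$. Assume the number is even.

Let $\alpha$ be an edge. With at most two strands the claim follows from $H_e(x)=H_e(\bar x)$. Otherwise there are strands $1,2$ on one half-edge and $3,4$ on the other, and

$$\begin{aligned}H_e={}&d^2\,\mathbf 1[x_1=x_2,\ x_3=x_4]+\Big(\frac{a^2}4-\frac d2\Big)\mathbf 1[x_1\ne x_2,\ x_3\ne x_4]\\&+\frac d2\,\mathbf 1[x_1=x_3,\ x_2=x_4]+\frac d2\,\mathbf 1[x_1=x_4,\ x_2=x_3].\end{aligned}$$

All four coefficients are nonnegative.

Let $\alpha$ be a vertex $v$. Call a half-edge *single* or *double* according to its number of strands. Reverse the color convention on half-edges with $S_h=3$, which does not affect the claim. A single half-edge then has current $1$ exactly when its color is $1$.

Now $H_v(x)=0$ unless $|x|$ is even. For even $|x|$ we have $H_v(x)=(2+\varepsilon\psi(x))(2+\varepsilon\psi(\bar x))$, where $\varepsilon=(-1)^{\#\{h\text{ at }v:\,S_h\ge3\}}$ and

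$$\psi(x)=\prod_{\text{single }i}\frac{1+(-1)^{x_i}}2\prod_{\text{double }\{i,j\}}\frac{(-1)^{x_i}+(-1)^{x_j}}2=\operatorname*{avg}_Q\,(-1)^{x(Q)}.$$

Here $x(Q)=\sum_{i\in Q}x_i$, and $Q$ consists of any set of single strands together with one strand from each double. Therefore

$$H_v(x)=\mathbf 1[|x|\text{ even}]\Big\{4\operatorname*{avg}_Q\Big(1+\varepsilon\,\mathbf 1[|Q|\text{ even}](-1)^{x(Q)}\Big)+\psi(x)\psi(\bar x)\Big\}.$$

Each term of the average is nonnegative. If $|Q|$ is even, assign the term to a matching that pairs strands within $Q$ and within its complement. If $|Q|$ is odd, any matching will do.

It remains to handle $\psi(x)\psi(\bar x)$, which is zero if there is a single half-edge. Otherwise let $k$ be the number of doubles, let $M_0$ pair the two strands of each double, and let $A$ be the event that each of these pairs has equal colors. Then $\psi(x)\psi(\bar x)=(-1)^k\mathbf 1_A$. For even $k$, assign this term to $M_0$. For odd $k$, every $|Q|$ is odd, so $H_v=\mathbf 1[|x|\text{ even}](4-\mathbf 1_A)$, and we assign all of $H_v$ to $M_0$. ∎

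We use these matchings to connect two independent bond configurations by a path.

**Lemma 3.** *Suppose $a^2\ge2d$. There is a random sequence $b^0,\dots,b^{5m}$ in which consecutive terms differ on at most one edge, the endpoints are independent with law $\nu$, and $\Pr[b^t=b]\le Cm^2\nu(b)$ for all $t$ and $b$.*

*Proof.* Choose $S$, a family of matchings $M=(M_\alpha)$ and a coloring $x$ with probability $Z^{-2}\prod_\alpha H_{\alpha,M_\alpha}(x)$. Then $I^x$ and $I^{\bar x}$ are independent, each with law $\prod_\alpha f_\alpha/Z$.

Each strand is matched at both of its nodes, so $M$ partitions the strands into cycles. List the strands cycle by cycle in cyclic order, by a rule depending only on $(S,M)$. For $0\le t\le4m$, let $x^t$ be $x$ with the first $t$ strands flipped, or with all of them flipped if there are fewer than $t$.

Let $b^t$ be the lift of $I^{x^t}$, using one uniform random variable per edge, the same for all $t$. In $m$ further steps, replace these uniform variables by fresh ones, one at a time. The states in these last steps have law $\nu$, and $b^{5m}$ is independent of $b^0$.

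It remains to bound the law of $b^t$ for $t\le4m$. At most two pairs of $M$ have exactly one flipped strand. Let $D$ record the node and the flipped strand of each such pair. Let $D_\alpha$ be the set of strands recorded at $\alpha$, and let $U$ be the set of recorded nodes, so $|U|\le2$. Labelling strands by their half-edge and an index in $\{1,2\}$, we see that $D$ lies in a set of size $O(m^2)$ that does not depend on $S$.

By Lemma 2, $H_{\alpha,M_\alpha}(x)=H_{\alpha,M_\alpha}(x^t\oplus D_\alpha)$. Also $(S,M,x^t)$ determines $x$. Summing over $M$ gives

$$\Pr[S,\ x^t=y]\le Z^{-2}\sum_D\prod_\alpha H_\alpha(y\oplus D_\alpha)\le CZ^{-2}\sum_D\prod_{\alpha\notin U}H_\alpha(y).$$

Write $f^U=\prod_{\alpha\notin U}f_\alpha$. The factors $2^{-r_e}$ with $e\notin U$ cancel the number of colorings up to a factor of $16$. So

$$\Pr[I^{x^t}=I]\le CZ^{-2}\sum_Df^U(I)\sum_{I'}f^U(I').\tag{4}$$

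We claim that for every $b$,

$$\sum_I\prod_{v\notin U}f_v(I)\prod_{e\notin U}T_{b_e}(I_e)\le CZ\nu(b).\tag{5}$$

All terms are nonnegative, so for each vertex $v\in U$ we may insert the factor

$$\sum_s(1+s)\prod_{h\text{ at }v}\phi_{I_h}(s)=2+\prod_h\phi_{I_h}(0)\ge1.$$

Now sum over $I$ to return to spins. A vertex in $U$ contributes $1+\sigma_v\in[0,2]$. An edge $uv\in U$ contributes $(\sigma_u+2\sigma_u^2)(\sigma_v+2\sigma_v^2)\in[0,9]$. So the sum is at most $81\sum_\sigma\prod_{e\notin U}W_{b_e}$, and (1) gives (5).

Summing (5) over $b$ shows that $\sum_{I'}f^U(I')\le CZ$. Moreover, $f^U(I)$ times the probability that $I$ lifts to $b$ is at most the summand in (5). With (4), this gives $\Pr[b^t=b]\le Cm^2\nu(b)$. ∎

*Proof of Theorem 7.* Let $\operatorname{osc}_eF$ be the range of $F$ as $b_e$ varies with $b_{-e}$ fixed. Lemma 3 and the Cauchy–Schwarz inequality give

$$2\operatorname{Var}F\le5m\sum_t\mathbb E\big(F(b^t)-F(b^{t+1})\big)^2\le Cm^4\sum_e\mathbb E_\nu(\operatorname{osc}_eF)^2.$$

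By (1), given $b_{-e}$, the ends of $e$ hold matching tiles with probability at least $2/9$. For such $\sigma$, each value of $b_e$ has conditional probability at least $c$. Hence

$$\mathbb E\operatorname{Var}(F\mid\sigma)\ge\mathbb E\operatorname{Var}(F\mid\sigma,b_{-e})\ge c\,\mathbb E_\nu(\operatorname{osc}_eF)^2.$$

Sum over $e$ and apply (2). ∎

*Proof of Theorems 1 and 2.* At $\lambda=2.1\mu$ we have

$$(\lambda-\mu)^2-(\lambda+\mu-2)=1.21\mu^2-3.1\mu+2,$$

which is positive because its discriminant is negative. The left side increases with $\lambda$ from there on. So Theorems 6 and 7 together cover all $\lambda>\mu>1$, and Section 3.2 gives the mixing times and the approximation schemes. ∎

## 6 Hardness on general graphs

We prove Theorem 3 in the following stronger form.

**Theorem 8.** *There is an absolute constant $p$ such that approximating $Z(G)$ on general graphs is #BIS-hard whenever $\lambda>\mu>1$ and*

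$$\lambda-\mu\le(\mu-1)(2\mu)^{-p}.\tag{6}$$

Theorem 3 follows with $\delta_0=4^{-p}/2$, since for $\mu\le2$ we have $\mu^{1+\delta_0}-\mu\le2\delta_0(\mu-1)$.

The proof has three parts. We first show that any violation of the Gaussian bound in Theorem 5(b) implies hardness. We then show that every positive coupling between the energies of two Ising systems can be amplified into such a violation. Finally, we build that coupling from a long wire that transmits the presence of a tile much better than its type.

### 6.1 Networks and a criterion for hardness

A *network* is a graph in which some vertices are declared *saturated*, meaning that their spins must be $\pm1$. Besides ordinary edges of weight $W$, it may have *Ising edges* between saturated vertices. An Ising edge $e$ of strength $J\ge0$ has weight $e^{J\xi_e}$, where $\xi_e\in\{0,1\}$ indicates that its ends agree. Some saturated vertices may be named *terminals*. The *signature* is the total weight as a function of the terminal spins.

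**Lemma 4.** *Given $\epsilon>0$ and a network with rational strengths, we can construct a simple graph $G$ such that $Z(G)$, divided by a computable constant, is within a factor $e^{\pm\epsilon}$ of the network's partition function. The time is polynomial in $1/\epsilon$, the size of the network and its largest strength.*

*Proof.* Put $\vartheta=(\lambda-\mu)/(\lambda+\mu)$. A path of $k\ge2$ ordinary edges through saturated vertices acts, up to a known factor, as an Ising edge of strength $\log\frac{1+\vartheta^k}{1-\vartheta^k}$. These strengths decrease geometrically. So $O(1+J/\delta)$ parallel paths of length $O(1+\log(1/\delta))$ realize any strength $J$ to within $\delta$.

To enforce saturation, attach $k$ leaves to each of the $n$ saturated vertices and drop the restriction on their spins. An empty site is then penalized by the factor $\zeta=(3/(\lambda+\mu+1))^k$. Filling empty sites never decreases the other weights, so the multiplicative error is at most $(1+\zeta)^n$. ∎

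A *block spin* is a sum $X=\sum_vc_v\sigma_v$ over saturated vertices, with all $c_v\ge0$. Its law is symmetric. Call it *sub-Gaussian* if $\mathbb Ee^{uX}\le e^{u^2\mathbb EX^2/2}$ for all $u$. If $X$ and $X'$ are block spins, then $e^{XX'}$ is a constant times a product of Ising edge weights.

**Lemma 5.** *If some network has a block spin that is not sub-Gaussian, then approximating $Z(G)$ is #BIS-hard.*

*Proof.* The violation is a strict inequality. After perturbing and rescaling, we may assume that the strengths are rational and the coefficients of $X$ are integers. Constants in this proof may depend on this fixed network.

Let $\Lambda(u)=\log\mathbb Ee^{uX}$. Choose $h>0$ and rationals $\kappa_1,\kappa_2$ with

$$\frac{h^2}{2\Lambda(h)}<\kappa_2<\kappa_1<\frac1{\mathbb EX^2}.$$

Choose a rational $\delta>0$ with $\Lambda(u)\le u^2/(2\kappa_1)$ for $|u|\le\kappa_1\delta$. Let $S$ be the sum of $N$ independent copies of $X$. Chernoff's bound gives

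$$\Pr[S=x]\le e^{-\kappa_1x^2/2N}\ \ (|x|\le\delta N),\qquad\Pr[|S|>\delta N]\le2e^{-\kappa_1\delta^2N/2}.\tag{7}$$

Take $k\ge2$ new terminals, and let $z$ be the sum of their spins. Let $N\ge k^{16}$ be a large eighth power, and put $\eta=N^{-7/8}$. Join the $N$ copies and the terminals by Ising edges giving the factor $\exp(\kappa S^2/2N+\eta zS)$, where $0\le\kappa\le\kappa_2$. The signature is a computable multiple of

$$\sum_x\Pr[S=x]\,e^{\kappa x^2/2N}\cosh(\eta zx)=F_{\rm in}(\kappa,z)+F_{\rm out}(\kappa,z),$$

where the two parts collect the terms with $|x|\le\delta N$ and $|x|>\delta N$.

By (7), $1/2\le F_{\rm in}(\kappa,0)\le C\sqrt N$ and

$$0\le F_{\rm in}(\kappa,z)-F_{\rm in}(\kappa,0)\le\sum_xe^{-cx^2/N}(\eta kx)^2e^{\eta k|x|}=O(N^{-1/8}).$$

If the terminals are not all equal, then $|z|\le k-2$, and

$$F_{\rm out}(\kappa,z)\le2e^{-2\delta N^{1/8}}F_{\rm out}(\kappa,k).$$

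We now tune $r(\kappa)=F_{\rm out}(\kappa,k)/F_{\rm in}(\kappa,0)$. We have $r(0)<1$ by (7), since $\eta k|S|=o(N)$. We have $r(\kappa_2)>1$, because

$$\mathbb Ee^{\kappa_2S^2/2N}\ge\mathbb Ee^{hS-Nh^2/2\kappa_2}=e^{N(\Lambda(h)-h^2/2\kappa_2)}$$

is exponentially large. Also $|(\log r)'|\le CN$. So a grid of $N^2$ equal steps in $[0,\kappa_2]$ contains a point with $r=1+O(1/N)$. We can find one in polynomial time by computing the law of $S$ by convolution. At this point the signature is a computable multiple of

$$\big(1+\mathbf 1[\text{all terminals are equal}]\big)\big(1+O(N^{-1/8})\big).\tag{8}$$

We finish as in [7]. Take a bipartite graph with sides $L_1,L_2$ and, without loss of generality, no isolated vertices. Use saturated vertices $L_1\cup\{o\}$. For each $y\in L_2$, attach a gadget to $o$ and the neighbors of $y$.

Fix $\sigma_o=1$, and regard the vertices of $L_1$ with spin $-1$ as chosen. Then $y$ contributes a factor $2$ in (8) exactly when it has no chosen neighbor. Ignoring the error terms, the partition function is therefore a computable multiple of the number of independent sets. Taking $N$ polynomially large and applying Lemma 4 completes the reduction. ∎

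### 6.2 Amplifying an energy coupling

A *coupled edge of strength $K$* is the four-terminal weight

$$\exp(\xi+\xi'+K\xi\xi'),$$

where $\xi$ and $\xi'$ indicate agreement within the first and second pair of terminals.

A *marked network* $\mathcal N$ has only saturated vertices and Ising edges, and some edges of strength $1$ are marked. Let $\mathcal N[K]$ consist of two copies of $\mathcal N$, with the two copies of each marked edge replaced by a coupled edge of strength $K\ge0$.

A block spin of $\mathcal N$ gives a pair $(X,Y)$ in $\mathcal N[K]$. Its law is invariant under exchanging $X$ and $Y$ and under changing either sign. Put

$$g=3(\mathbb EX^2)^2-\mathbb EX^4,\qquad w=\operatorname{Cov}(X^2,Y^2),\qquad\rho=w/g\quad(\text{when }g>0).$$

If $\mathbb EX^2=1$, then

$$\Lambda(u,v):=\log\mathbb Ee^{uX+vY}=\frac{u^2+v^2}2-\frac g{24}(u^4+v^4)+\frac w4u^2v^2+O(u^6+v^6).\tag{9}$$

When $K=0$ we also put

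$$\mathcal E(F)=\sum_{e\text{ marked}}\operatorname{Cov}(F,\xi_e)^2,\qquad\Gamma=\mathcal E(X^2)/g.$$

We call $\Gamma$ the *gain* of $X$. Both $\rho$ and $\Gamma$ are unchanged by rescaling $X$.

Let $Q_{t,\rho}$ be the law on $\mathbb R^2$ with density proportional to

$$\exp\Big(-\frac{x^2+y^2}2-tV(x,y)\Big),\qquad V=\frac{x^4+y^4}{24}-\frac\rho4x^2y^2.$$

The next lemma is a Curie–Weiss limit in the style of Simon and Griffiths [22].

**Lemma 6.** *Suppose that in $\mathcal N[K]$ we have $\mathbb EX^2=1$, $g>0$, and $\Lambda(u,v)\le(u^2+v^2)/2$ for all $u,v$. For every $t>0$ there are marked networks $\mathcal N_N$ with block spins $X_N$ such that, in $\mathcal N_N[K]$, all moments and exponential moments of $(X_N,Y_N)$ converge to those of $Q_{t,\rho}$. If $K=0$, then for $h(x)=x^2$ and $h(x)=e^x$,*

$$\mathcal E(h(X_N))\longrightarrow\frac{\Gamma t}4\operatorname{Cov}_{Q_{t,0}}\big(h(x),x^2\big)^2.\tag{10}$$

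*Proof.* Put $s=\sqrt{g/t}$, $\kappa=(1+s/\sqrt N)^{-1}$ and $L=\sqrt s\,N^{1/4}$. Take $N$ copies of $\mathcal N$, let $S$ be the sum of their block spins, and add unmarked edges giving the factor $e^{\kappa S^2/2N}$. This is $\mathcal N_N$. Set $X_N=L\kappa S/N$.

Let $U$ be $\kappa S/N$ plus an independent centered Gaussian of variance $\kappa/N$. Define $U'$ in the same way in the second copy of $\mathcal N_N$. Completing the square shows that $(U,U')$ has density proportional to

$$\exp\big(-N(u^2+v^2)/2\kappa+N\Lambda(u,v)\big).$$

It also shows that, given $(U,U')=(u,v)$, the $N$ copies of $\mathcal N[K]$ are independent, each tilted by $e^{uX+vY}$. Thus $(LU,LU')$ has density proportional to

$$\exp\Big(-\frac{x^2+y^2}2+N\Big[\Lambda\Big(\frac xL,\frac yL\Big)-\frac{x^2+y^2}{2L^2}\Big]\Big).$$

The second term in the exponent is nonpositive, and by (9) it tends to $-tV(x,y)$. Dominated convergence gives the moments and exponential moments. Since $LU$ is $X_N$ plus an independent Gaussian of vanishing variance, the first claim follows.

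Now let $K=0$. For each copy of a marked edge $e$,

$$\mathbb E[\xi_e\mid U=u]=\frac{\mathbb E\,\xi_ee^{uX}}{\mathbb Ee^{uX}}=\mathbb E\xi_e+\frac{u^2}2\operatorname{Cov}(X^2,\xi_e)+O(u^4),$$

where the unconditional expectations are in $\mathcal N$. The error bound holds for all $u$, because the function is even, analytic and bounded. Hence in $\mathcal N_N$,

$$\operatorname{Cov}(h(LU),\xi_e)=\frac{\operatorname{Cov}_{\mathcal N}(X^2,\xi_e)}{2s\sqrt N}\operatorname{Cov}\big(h(LU),(LU)^2\big)+O(1/N).$$

Square this, sum over the marked edges of all $N$ copies, and use $s^{-2}=t/g$. Replacing $LU$ by $X_N$ does not change the left side for $h=x^2$, and changes it by a factor tending to $1$ for $h=e^x$. ∎

The key fact is that this operation strictly increases both $\rho$ and the gain.

**Lemma 7.** *Fix $0\le\rho\le1/3$, and let $g'$ and $w'$ be the values of $g$ and $w$ under $Q_{t,\rho}$. As $t\downarrow0$, we have $g'=t+O(t^2)$ and*

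$$\frac{w'}{g'}=\rho+\frac t2\rho(1+\rho)(1+3\rho)+O(t^2).$$

*For $\rho=0$,*

$$\frac{t\operatorname{Var}(x^2)^2}{4g'}=1+\frac t2+O(t^2).$$

*Proof.* Since $V\ge0$, the moments are smooth in $t\ge0$. Let $\mathbf z$ be a standard Gaussian in $\mathbb R^2$, and write $\mathbf u=(u,v)$. Up to an additive constant, the cumulant generating function of $Q_{t,\rho}$ is

$$\frac{|\mathbf u|^2}2+\log\mathbb Ee^{-tV(\mathbf u+\mathbf z)}=\frac{|\mathbf u|^2}2-t\bar V(\mathbf u)+\frac{t^2}2\operatorname{Var}V(\mathbf u+\mathbf z)+O(t^3),$$

where the expansion holds for each Taylor coefficient in $\mathbf u$, and

$$\bar V(\mathbf u)=\mathbb EV(\mathbf u+\mathbf z)=V(\mathbf u)+\tfrac14(1-\rho)|\mathbf u|^2+\text{const}.$$

The Hermite expansion gives $\operatorname{Var}V(\mathbf u+\mathbf z)=\sum_{k\ge1}\|\nabla^k\bar V(\mathbf u)\|^2/k!$. Only $k=1$ and $k=2$ contribute in degree four, and their contribution is

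$$4(1-\rho)V(u,v)+\frac{1+\rho^2}8(u^4+v^4)+\Big(\rho^2-\frac\rho2\Big)u^2v^2.$$

Reading off coefficients,

$$\begin{aligned}\mathbb Ex^2&=1-\tfrac12(1-\rho)t+O(t^2),\\g'&=t-\big(\tfrac72-2\rho+\tfrac32\rho^2\big)t^2+O(t^3),\\w'&=\rho t-\rho(3-4\rho)t^2+O(t^3).\end{aligned}$$

This gives the formula for $w'/g'$. For $\rho=0$ we have $\operatorname{Var}(x^2)=2(\mathbb Ex^2)^2-g'=2-3t+O(t^2)$, which gives the last formula. ∎

We draw two consequences. The first is that every exact coupling breaks the Gaussian bound.

**Lemma 8.** *For every $K>0$, some $\mathcal N[K]$ has a block spin that is not sub-Gaussian.*

*Proof.* Suppose not. By the sign symmetries, every pair with $\mathbb EX^2=1$ then satisfies $\Lambda(u,v)\le(u^2+v^2)/2$. Taking $u=v\to0$ in (9) gives $3w\le g$.

Some pair has $w>0$: take a single marked edge, with $X$ proportional to the sum of its end spins. Let $\rho^*\in(0,1/3]$ be the supremum of $\rho$ over all pairs with $w>0$.

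By Lemma 7 we can fix $t>0$ such that $w'>\rho^*g'>0$ under $Q_{t,\rho^*}$. By continuity the same holds under $Q_{t,\rho}$ for all $\rho\le\rho^*$ sufficiently close to $\rho^*$. Take a pair with such a $\rho$ and apply Lemma 6. For large $N$ the new pair has $w>0$ and ratio greater than $\rho^*$, a contradiction. ∎

Our wires will only approximate coupled edges, so we must also control the cost of amplification. The second consequence is that one fixed network doubles every small coupling.

**Lemma 9.** *There are absolute constants $B\ge2$ and $K_0>0$ such that, for $0<K\le K_0$, some arrangement of Ising edges and at most $B$ coupled edges of strength $K$ has signature proportional to a coupled edge of strength $K'\in[2K,1]$.*

*Proof.* Fix $t$ so small that under $Q_{t,0}$ we have $g'>0$, $t\operatorname{Var}(x^2)^2>4g'$ and $\mathbb Ee^x<e$.

At $K=0$ the bound on $\Lambda$ required by Lemma 6 always holds, by Theorem 5(b). The sum of the end spins of one marked edge has $g>0$ and $\Gamma>0$. By (10), applying Lemma 6 with large $N$ keeps $g$ positive and multiplies the gain by at least a fixed factor greater than one. So there are block spins with arbitrarily large gain.

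Since $\operatorname{Cov}(e^x,x^2)=\operatorname{Cov}(\cosh x,x^2)>0$, one more application gives a marked network with a block spin $X$ satisfying

$$\mathbb Ee^X<e,\qquad\mathcal E(e^X)>2(\mathbb Ee^X)^2.$$

Attach two terminals through the factor $e^{(\sigma_1+\sigma_2)X/2}$, and call the result $\mathcal N$. Let $B\ge2$ bound its number of marked edges, and let $\xi$ indicate that its terminals agree. The signature of $\mathcal N$ is proportional to $(\mathbb Ee^X)^\xi$. Moreover, $m_e(i)=\mathbb E_{\mathcal N}[\xi_e\mid\xi=i]$ satisfies

$$m_e(1)-m_e(0)=\operatorname{Cov}(e^X,\xi_e)/\mathbb Ee^X,$$

where the right side is computed before the terminals are attached.

By symmetry, the signature of $\mathcal N[K]$ is proportional to $\exp(J'(\xi+\xi')+K'\xi\xi')$, with $J'$ and $K'$ smooth in $K$. At $K=0$ we have $J'<1$ and $K'=0$, and the derivative of the log-signature is $\sum_em_e(\xi)m_e(\xi')$. Hence

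$$\frac{dK'}{dK}\Big|_{K=0}=\sum_e\big(m_e(1)-m_e(0)\big)^2>2.$$

So for small $K>0$ we have $2K\le K'\le1$ and $J'<1$. Adding an Ising edge of strength $1-J'$ across each terminal pair finishes the construction. ∎

### 6.3 Building the coupling from empty sites

So far we have made no use of empty sites or of condition (6). Both enter now.

**Lemma 10.** *Suppose (6) holds with $p\ge2$. For every large $\ell$ there is a four-terminal network whose signature is proportional to*

$$\exp\Big(\xi+\xi'+K_\ell\,\xi\xi'+O\big((2\mu)^{-(p-1)\ell}\big)\Big),\qquad\text{where }c(2\mu)^{-7\ell}\le K_\ell\le C.$$

*Proof.* Put $D=\lceil1/(\mu-1)\rceil$, so that $1\le D(\mu-1)<\mu$. By (6) and the inequality $\mu^{1/(\mu-1)}\le e$,

$$D(\lambda/\mu-1)\le(2\mu)^{-p},\qquad\lambda^{2D}\le e^3\mu^2.$$

The *wire* has layers $V_0=\{u\}$, then $V_1,\dots,V_\ell$ of size $D$, then $V_{\ell+1}=\{u'\}$. Consecutive layers are completely joined by ordinary edges, and no vertex is saturated. All degrees are at most $2D$. Expectations below are for the wire alone, and $n_v=\sigma_v^2$.

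*Tile type decays quickly.* By Section 2.2, $\mathbb E\sigma_u\sigma_{u'}$ is the probability that strong bonds connect $u$ to $u'$. Given $\sigma$, edges are strong independently, each with probability at most $\lambda/\mu-1$. Counting paths gives

$$0\le\mathbb E\sigma_u\sigma_{u'}\le\sum_{k>\ell}\big(2D(\lambda/\mu-1)\big)^k\le(2\mu)^{-(p-1)\ell}.\tag{11}$$

*Occupancy decays slowly.* Suppose the set of occupied vertices other than $v$ is $O$, and let $O_v$ be the set of neighbors of $v$ in $O$. On two tiles, $W(s,s')=\frac{\lambda+\mu}2(1+\vartheta ss')$. So the conditional odds that $v$ is occupied are

$$\omega_v(O)=2\Big(\frac{\lambda+\mu}2\Big)^{|O_v|}\sum_{Q\subseteq O_v,\ |Q|\text{ even}}\vartheta^{|Q|}\,\Big\langle\prod_{y\in Q}\sigma_y\Big\rangle_O,$$

where $\langle\cdot\rangle_O$ is the Ising expectation on the subgraph induced by $O$.

By Theorem 5(a), $\omega_v$ is nondecreasing in $O$, and it gains a factor of at least $\mu$ when a neighbor of $v$ is added. Also $2\le\omega_v\le2\lambda^{2D}$. Adding a neighbor therefore raises the conditional probability $\omega_v/(1+\omega_v)$ by at least

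$$\theta=\frac{2(\mu-1)}{9\lambda^{2D}}.$$

Thus, for $v\in V_{i+1}$, the function $\mathbb E[n_v\mid n_{V\setminus v}]-\theta\sum_{y\in V_i}n_y$ is increasing. Theorem 5(c) gives

$$\operatorname{Cov}(n_u,n_v)\ge\theta\sum_{y\in V_i}\operatorname{Cov}(n_u,n_y).$$

We have $\theta D\ge2/(9e^3\mu^2)\ge(2\mu)^{-7}$, and the bounds on $\omega_u$ give $\operatorname{Var}n_u\ge c$. Iterating over the layers,

$$\operatorname{Cov}(n_u,n_{u'})\ge\theta(\theta D)^\ell\operatorname{Var}n_u\ge c(2\mu)^{-7\ell}.\tag{12}$$

*Attaching the terminals.* Join terminals $1,2$ to $u$ and terminals $3,4$ to $u'$ by ordinary edges. We have

$$W(\sigma_u,\sigma_1)W(\sigma_u,\sigma_2)=1+n_u(\alpha_0+\alpha_1\xi)+\alpha_2\sigma_u(\sigma_1+\sigma_2),$$

where $\alpha_0=\lambda\mu-1$, $\alpha_1=(\lambda-\mu)^2/2$ and $\alpha_2=(\lambda^2-\mu^2)/4$. By sign symmetry, the signature is proportional to

$$\Phi(\xi,\xi')+\alpha_2^2(\sigma_1+\sigma_2)(\sigma_3+\sigma_4)\,\mathbb E\sigma_u\sigma_{u'},$$

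where

$$\Phi(\xi,\xi')=\mathbb E\big[(1+n_u(\alpha_0+\alpha_1\xi))(1+n_{u'}(\alpha_0+\alpha_1\xi'))\big]\in[1,\lambda^4].$$

By (11), the second term of the signature contributes the stated error. The function $\Phi$ is symmetric, so it is proportional to $\exp(J(\xi+\xi')+K_\ell\xi\xi')$ for some $J$ and $K_\ell$. Expanding gives

$$\Phi(1,1)\Phi(0,0)-\Phi(1,0)\Phi(0,1)=\alpha_1^2\operatorname{Cov}(n_u,n_{u'}).$$

Together with (12) and $1\le\Phi\le\lambda^4$, this gives the bounds on $K_\ell$. Finally, $e^J\le1+\alpha_1/(\lambda\mu)<e$ by (6), so an Ising edge across each terminal pair raises $J$ to $1$. ∎

We can now put the three parts together.

*Proof of Theorem 8.* Take $p=2+7\log_2B$, with $B$ from Lemma 9. Start from a coupled edge of strength $K_\ell$, and apply Lemma 9 repeatedly until the strength exceeds $K_0$. This takes

$$j\le7\ell\log_2(2\mu)+O(1)$$

rounds and uses at most $B^j$ copies of the initial coupled edge.

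Replace each copy by the network of Lemma 10. All weights are positive, so after normalization the logarithm of the final signature changes by at most

$$B^j\cdot O\big((2\mu)^{-(p-1)\ell}\big)=O\big((2\mu)^{-\ell}\big).$$

The final strengths lie in $[K_0,C]$. Along a subsequence of values of $\ell$, we therefore obtain networks whose normalized signatures converge to a coupled edge of some fixed strength $K>0$.

By Lemma 8, some finite $\mathcal N[K]$ has a block spin that is not sub-Gaussian. The violation is strict, so it survives when each coupled edge is replaced by a sufficiently accurate network. Lemma 5 now gives #BIS-hardness. ∎

## 7 Conclusions

On the square lattice, the slow mixing found in [9] is a limitation of the local chain. A cluster chain samples the non-saturated Ising model in polynomial time at every fixed temperature. The chain is direct, but it replaces whole aggregates in one step, so it is not a physical model of tile attachment. We have not tried to optimize the polynomial.

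On general graphs, empty sites change the complexity of the problem. Unless #BIS has an FPRAS, the algorithms of Jerrum and Sinclair and of Randall and Wilson cannot be extended to all parameters of the model.

Our theorems do not classify the parameters between the regions of Theorems 7 and 8, and we have not computed the constant $p$. The reduction uses graphs of unbounded degree, so it also leaves open whether the model can be sampled at every temperature on all regular graphs, or on the cubic lattice.
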